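# A PARAMETER-INDEPENDENCE PRINCIPLE FOR SEMISMOOTH NEWTON METHODS IN LAVRENTIEV-REGULARIZED STATE CONSTRAINED CONTROL WITH A REGULAR CONTACT SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** The undamped semismooth Newton method for Lavrentiev-regularized semilinear elliptic control problems in two and three dimensions is analyzed uniformly in the Lavrentiev parameter $\varepsilon$. The limit problem is assumed to have a smoothly bounded contact region and to satisfy strict complementarity and a second order condition. It is proved that one Newton step maps an active set at distance about $\eta\sqrt\varepsilon$, $\eta\ge2$, from the contact region to one at distance about $(\eta-1+(\eta-1)^{-1})\sqrt\varepsilon$. This law does not depend on the data. It implies that continuation from a sufficiently small parameter, with one Newton step per parameter, converges for every reduction factor in $(12-8\sqrt2,1)$. For the Poisson equation in function space it fails for every smaller factor. Nested iteration from a sufficiently fine mesh, with four Newton steps per level, approximates the state constrained control with $L^2$-error $O(h^{3/2}|\log h|^3)$.

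**Key words.** Boundary layer, continuation, Lavrentiev regularization, mesh independence, nested iteration, semismooth Newton method, state constraints.

**AMS subject classifications.** 35B25, 49K20, 49M15, 65K10, 65N30.

## 1. Introduction.

Pointwise bounds on the state are a long-standing obstacle to Newton-type methods in the control of partial differential equations. Their multipliers are measures [2], and the primal-dual active set strategy [5] slows down under mesh refinement. The usual remedy is regularization, either by a Moreau-Yosida penalty [6] or by Lavrentiev's mixed control-state constraint [15]. We study the second approach for the model problem

$$
(P_\varepsilon)\qquad\begin{cases}\text{minimize } J(u,y)=\frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2\\ \text{subject to } -\Delta y+d(y)=u \text{ in }\Omega,\quad y=0\text{ on }\Gamma,\\ \qquad\qquad\quad\ \varepsilon u+y\le y_b\ \text{ a.e. in }\Omega .\end{cases}
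$$

The problem of actual interest is $(P_0)$.

For fixed $\varepsilon>0$, Hintermüller, Tröltzsch and Yousept [9], building on [10], proved that the semismooth Newton method converges locally at a mesh-independent rate. Their theorem does not control the dependence on $\varepsilon$, and their computations show that this dependence is severe. On one mesh the iteration count grows from 8 to 130 as $\varepsilon\to0$ [9, Table 6.7]. Yet when $\varepsilon$ and the mesh size $h$ are reduced together, with extrapolated starting values, three to seven steps per level suffice [9, Table 6.10]. This raises the question whether the unregularized solution can be reached with a bounded number of Newton steps per level, and how fast $\varepsilon$ may then decrease.

Later work has mostly concerned the regularized solutions. Regularization errors of order $\sqrt\varepsilon$ are proved in [4], joint estimates in $\varepsilon$ and $h$ in [12], and sensitivity results for $\varepsilon>0$ in [11]. The Moreau-Yosida path is studied in [8], and complexity estimates for a self-concordant barrier method are given in [13]. Nested iteration with a mesh-dependent control cost is treated in [14]. Papadopoulos and Hintermüller [17] recently proved that active sets of discrete obstacle problems shrink only layer by layer, and observed a corresponding growth of iteration counts for state constraints. We know of no earlier bound for the undamped method applied to $(P_\varepsilon)$ that is uniform in $\varepsilon$.

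We answer the question when the contact set is regular in the sense of Assumption 2.1. The main result, Theorem 4.1, describes a single Newton step. Suppose that the boundary of the current active set lies in a thin strip at distance $\eta\sqrt\varepsilon$, $\eta\ge2$, outside the contact set. No regularity of this boundary is required. Then the next boundary lies in a thin strip at distance $\Phi(\eta)\sqrt\varepsilon$, where

$$\Phi(\eta)=\eta-1+\frac1{\eta-1}.\tag{1.1}$$

This holds for small $\varepsilon$, in function space and on meshes with $h|\log h|^2\le\sqrt\varepsilon$. The map $\Phi$ does not depend on $\alpha$, $d$, $y_d$, the geometry or the dimension. Under the same assumptions we deduce:

- local convergence with constants independent of both $\varepsilon$ and $h$ (Theorem 4.2);
- convergence of continuation with $m$ steps per parameter for reduction factors above an explicit number $\theta_m$, which is sharp for $d=0$ in function space (Theorem 5.1);
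- a control error $O(h^{3/2}|\log h|^3)$ with four Newton steps per mesh level (Corollary 5.2).

For comparison, the estimate of [3] for the exact discrete solution of a linear-quadratic problem is $O(h|\log h|)$, although it needs no regularity of the contact set. Our theory is local, and it does not cover contact sets without interior.

Section 2 contains the assumptions. In section 3 we state the method and prove uniform stability of its linear systems. We use a blow-up argument in weighted maximum norms, a standard technique in regularity theory and singular perturbations; see [16, 20]. Section 4 establishes the law (1.1), and section 5 applies it to $\varepsilon\to0$.

## 2. Basics.

**2.1. Assumptions and notation.** Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be bounded and convex with smooth boundary $\Gamma$. Let $\alpha$ and $y_b$ be positive numbers, $y_d\in C^\infty(\bar\Omega)$, and $d\in C^\infty(\mathbb R)$ with $d'\ge0$. We write

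$$\ell=\sqrt\varepsilon,\quad \Lambda=|\log\ell|,\quad d_b=d(y_b),\quad \lambda=\alpha^{-1}(y_d-y_b)-d'(y_b)d_b .$$

Constants $c,C>0$ are independent of $\varepsilon$, $h$ and the iterates.

ASSUMPTION 2.1. *Problem $(P_0)$ has a local solution $(u^*,y^*)$ with the following properties.*

(A1) *The contact set $\{y^*=y_b\}$ is the closure of a nonempty open set $D\Subset\Omega$ with smooth boundary $\Sigma$. The functions $y^*\in C^1(\bar\Omega)$ and $u^*\in C(\bar\Omega)$ are smooth on $\bar\Omega\setminus D$ and vanish on $\Gamma$.*

(A2) *We have $\lambda>0$ on $\bar D$, and*
$$-\Delta u^*+d'(y^*)u^*+\alpha^{-1}(y^*-y_d)+\lambda\chi_D+g\,\mathcal H_\Sigma=0,$$
*where $\mathcal H_\Sigma$ is the surface measure on $\Sigma$ and $g>0$.*

(A3) *With $L=-\Delta+d'(y^*)$ and $b^*=\alpha^{-1}+d''(y^*)u^*$, we have $\int_\Omega(|Lz|^2+b^*z^2)>0$ for all nonzero $z\in H^2\cap H_0^1(\Omega)$ that vanish on $D$.*

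The equation in (A2) is the adjoint equation. This form of the multiplier for smooth contact sets is due to [1]; see also [7]. The sign conditions express strict complementarity, and (A3) is the second order condition on the critical cone.

Every smooth $D$ occurs. Take $d=0$, so that (A3) is automatic. Outside $D$ choose a smooth $y^*<y_b$ that vanishes near $\Gamma$ and equals $y_b-s^3+Ks^4$ at small distance $s$ from $D$. Put $y_d=y^*+\alpha\Delta^2y^*$ there. For large $K$ we have $y_d>y_b$ on $\Sigma$, and we extend $y_d$ to $D$ preserving this inequality.

Fix a small $r_0>0$ and a smooth function $r$ with $|\nabla r|\le1$. It equals the signed distance to $\Sigma$, negative in $D$, within distance $r_0$ of $\Sigma$. Elsewhere it has the same sign as this distance and $|r|>r_0$. The function $g$ is the exterior normal derivative of $u^*$ on $\Sigma$. We extend it smoothly with support in $\{|r|<r_0\}$. The state equation then gives

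$$u^*=d_b+g\,r_++O(r_+^2),\qquad y^*=y_b-\tfrac16g\,r_+^3+O(r_+^4).\tag{2.1}$$

**2.2. Discretization.** For $0<h<e^{-1}$, let $Y_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on a quasi-uniform triangulation with boundary vertices on $\Gamma$, extended by zero. We put $Y_0=H_0^1(\Omega)$, so that $h=0$ refers to the method in function space. The control is discretized variationally, as in [12].

We call $(\varepsilon,h)$ *admissible* if $\varepsilon\in(0,1)$ and either $h=0$ or $h|\log h|^2\le\ell$. Only such pairs are considered. They satisfy

$$\nu:=h^2|\log h|^2/\varepsilon\le\Lambda^{-2}\qquad(\nu=0\text{ if }h=0).\tag{2.2}$$

Let $G$ and $G_h$ be the exact and the Galerkin solution operators of the Dirichlet Laplacian. We use two known estimates:

$$\|(G-G_h)f\|_\infty\le Ch^2|\log h|^2\|f\|_\infty,\tag{2.3}$$

$$\|\nabla G_hf\|_{L^\infty(B_{R/2})}\le C\big(R^{-1}\operatorname{osc}_{B_R}G_hf+R\|f\|_{L^\infty(B_R)}\big).\tag{2.4}$$

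The first follows from the maximum norm quasi-optimality in [18] and $W^{2,p}$-regularity. The second holds for interior balls with $R\ge Ch$. It follows from the interior gradient estimate of [19], applied to a local solution of $-\Delta v=f$.

## 3. Optimality conditions and the semismooth Newton method.

**3.1. The Newton step.** Write the adjoint state as $-\alpha q$ and put $w=y+\varepsilon q-y_b$. The multiplier of $(P_\varepsilon)$ is $\alpha\varepsilon^{-2}w_+$, the control is $q-\varepsilon^{-1}w_+$, and the first order conditions read

$$\begin{aligned}-\Delta y+d(y)-q+\varepsilon^{-1}w_+&=0,\\ -\Delta q+d'(y)q+\alpha^{-1}(y-y_d)+\varepsilon^{-2}w_+&=0.\end{aligned}\tag{3.1}$$

Equations for $(y,q)\in Y_h^2$ are understood in the Galerkin sense.

ALGORITHM 3.1 (One semismooth Newton step). *Given is a triple $(\mathcal A,\bar y,\bar q)$ of a measurable set and two bounded functions. Put $\chi=\chi_{\mathcal A}$ and $\bar d(y)=d(\bar y)+d'(\bar y)(y-\bar y)$.*

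(i) *Find $X=(y,q)\in Y_h^2$ such that, with $w=y+\varepsilon q-y_b$,*

$$\begin{aligned}-\Delta y+\bar d(y)-q+\varepsilon^{-1}\chi w&=0,\\ -\Delta q+d'(\bar y)q+d''(\bar y)\bar q\,(y-\bar y)+\alpha^{-1}(y-y_d)+\varepsilon^{-2}\chi w&=0.\end{aligned}\tag{3.2}$$

(ii) *Return the control $u=q-\varepsilon^{-1}\chi w$ and the triple $(\{w>0\},y,q)$.*

Note that $\varepsilon u+y=y_b$ on $\mathcal A$. For affine $d$ and $h=0$ this is the active set iteration of [9]. For nonlinear $d$ we linearize the state equation, whereas [9] eliminates it.

DEFINITION 3.1. *Let $\eta\ge2$ and $\delta\ge0$. A triple is of type $(\eta,\delta)$ for $\varepsilon$ if*

$$\{r<(\eta-\delta)\ell\}\subset\mathcal A\subset\{r\le(\eta+\delta)\ell\},\quad \|\bar y-y^*\|_\infty\le\ell^{4/3},\quad\|\bar q-u^*\|_\infty\le\ell^{2/3}.$$

**3.2. Uniform stability.** Fix such a triple with $\delta\le1$, and put

$$t=r/\ell-\eta,\qquad\chi_0=\chi_{\{t<0\}},\qquad\rho=\ell(1+t_+).$$

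For pairs of functions we use the norms

$$\|(z,\zeta)\|=\Big\|\frac{|z|+\rho^2|\zeta|}{\ell^{5/3}\rho^{4/3}}\Big\|_\infty,\qquad\|f\|_*=\|\rho^2f\|.$$

With $a=d'(\bar y)$ and $b=\alpha^{-1}+d''(\bar y)\bar q$, the linear part of (3.2) is $\mathcal L=-\Delta+\mathcal B$, where

$$\mathcal B(z,\zeta)=\big(az-\zeta+\varepsilon^{-1}\chi(z+\varepsilon\zeta),\ a\zeta+bz+\varepsilon^{-2}\chi(z+\varepsilon\zeta)\big).$$

Since $\rho\le2\ell$ on $\mathcal A$, we have $\|\mathcal Be\|_*\le C\|e\|$.

We first solve the limit problems. In the next lemma $(x',t)$ are coordinates of $\mathbb R^n$, and $\mathcal H_0$ is the surface measure on $\{t=0\}$.

LEMMA 3.1. (i) *Let $\varphi\in L^\infty(\mathbb R^{n-1})$. Let $Z,\Theta$ be continuous with $|Z|+(1+t_+)^2|\Theta|\le C(1+t_+)^{4/3}$, put $V=Z+\Theta$, and suppose that*

$$-\Delta Z-\Theta+\chi_0V=\varphi\mathcal H_0,\qquad-\Delta\Theta+\chi_0V=\varphi\mathcal H_0.\tag{3.3}$$

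*Then $|V|\le(2+t)e^t\|\varphi\|_\infty$ for $-1\le t\le0$. If $\varphi=0$, then $Z=\Theta=0$.*

(ii) *If $-\Delta Z=\Theta$, $\Delta\Theta=0$ and $|Z|+t^2|\Theta|\le t^{4/3}$ in $\{t>0\}$, then $Z=\Theta=0$.*

*Proof.* Convolve in $x'$ with a Schwartz function whose Fourier transform has compact support in $\{\xi\ne0\}$. On bounded functions with such a spectrum, smooth functions of $\xi$ act as bounded operators. With $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, the operators $e^{-s|\xi|}$ and $e^{-s\langle\xi\rangle}$ decay exponentially in norm as $s\to\infty$. Thus (3.3) becomes an ordinary differential equation in $t$ whose growing modes are excluded. In multiplier notation,

$$\begin{aligned}Z&=e^{\langle\xi\rangle t}B,&\Theta&=e^{\langle\xi\rangle t}\Big(A+\frac{tB}{2\langle\xi\rangle}\Big)&&(t<0),\\ Z&=e^{-|\xi|t}\Big(B+\frac{tA}{2|\xi|}\Big),&\Theta&=e^{-|\xi|t}A&&(t>0).\end{aligned}$$

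Put $\mu=\langle\xi\rangle-|\xi|=(\langle\xi\rangle+|\xi|)^{-1}$. The jump conditions are

$$\frac B\mu-\frac A{2|\xi|}=\varphi=\frac A\mu+\frac B{2\langle\xi\rangle}.$$

Their unique solution is $A=2|\xi|\mu^2\varphi$, $B=2\langle\xi\rangle\mu^2\varphi$. Hence

$$V=(2\mu+t\mu^2)e^{\langle\xi\rangle t}\varphi\qquad(t\le0).\tag{3.4}$$

Now

$$\mu=\frac1\pi\int_0^\infty\frac{\sqrt s-\sqrt{(s-1)_+}}{s+|\xi|^2}\,ds,\qquad\mu^2=\frac2\pi\int_0^1\frac{\sqrt{s(1-s)}}{s+|\xi|^2}\,ds.$$

For $-1\le t\le0$, the symbol $2\mu+t\mu^2$ is therefore a nonnegative mixture of the symbols $(s+|\xi|^2)^{-1}$. These symbols and $e^{\langle\xi\rangle t}$ have nonnegative kernels. So the multiplier in (3.4) has a kernel $K_t\ge0$, of mass $(2+t)e^t$.

We return to the original functions. The difference $V(\cdot,t)-K_t*\varphi$ is bounded with spectrum in $\{0\}$, and is thus a constant. To identify it, average in $x'$ against Gaussians of increasing width. Along a subsequence we obtain a solution of (3.3) that depends only on $t$, with a constant source $\bar\varphi$. For this solution $\Theta$ is affine and decaying, hence zero, for $t>0$. For $t<0$ it follows that $Z=Be^t$ and $\Theta=\frac12Bte^t$, and the jump condition gives $B=2\bar\varphi$. So its $V$ equals $(2+t)e^t\bar\varphi$, and the constant is zero. This proves the estimate. If $\varphi=0$, then $Z$ and $\Theta$ depend only on $t$, and the last computation shows that they vanish.

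In (ii), the bound near $t=0$ forces $A=B=0$. Thus $Z$ is a cubic polynomial in $t$ bounded by $t^{4/3}$, and so it vanishes. $\square$

Call $S\subset\{|t|\le1\}$ *$\sigma$-thin* if it meets each normal segment through $\Sigma$ in a set of length at most $\sigma\ell$.

PROPOSITION 3.1. *There is $\delta_1>0$ such that, for $\eta\ell+\delta\le\delta_1$, the equation $\mathcal Le=f$ has a unique solution $e\in H_0^1(\Omega)^2$ for every bounded $f$. Moreover:*

(i) $\|e\|\le C\|f\|_*$.

(ii) *If $f$ vanishes outside a $\sigma$-thin set, then $\|e\|\le C\sigma\|f\|_*$.*

(iii) *Given $\gamma>0$, we can take $\delta_1$ so small that the solution $e^1=(z^1,\zeta^1)$ for $f=g(\chi-\chi_0)(\ell,\ell^{-1})$ satisfies*
$$|z^1+\varepsilon\zeta^1|\le(1+\gamma)\,g\ell^3\delta\,(2+t)e^t\quad\text{for }-1-\delta_1\le t\le\delta_1.$$

*Proof.* (i) By the Fredholm alternative it suffices to prove the estimate. If it fails, there is a sequence with $\eta\ell+\delta\to0$, $\|e\|=1$ and $\|f\|_*\to0$. After multiplication by $\ell^{-5/3}$ we have $|z|+\rho^2|\zeta|\le\rho^{4/3}$, with equality at a point $x_j$. For a length $R$ consider

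$$Z(x)=R^{-4/3}z(x_j+Rx),\qquad\Theta(x)=R^{2/3}\zeta(x_j+Rx).$$

A subsequence falls into one of four cases. In each, local $W^{2,p}$-estimates give locally uniform convergence to a nonzero limit, and we show that this is impossible.

If $t(x_j)\to-\infty$, take $R=\ell$. The limit is bounded on $\mathbb R^n$ and solves $(1-\Delta)Z=0$, $(1-\Delta)\Theta=-Z$. Hence it vanishes.

If $t(x_j)$ is bounded, take $R=\ell$. After a rigid motion, Lemma 3.1(i) applies with $\varphi=0$.

If $t(x_j)\to\infty$ and $\rho(x_j)\to0$, take $R=\rho(x_j)$ and apply Lemma 3.1(ii).

If $\rho(x_j)\ge c$, we do not rescale. The limit satisfies $Lz=\zeta$, $L\zeta+b^*z=0$ and $|z|\le r^{4/3}$ in $\Omega\setminus\bar D$, with $z=\zeta=0$ on $\Gamma$. Let $f_0\in C_c^\infty(\Omega\setminus\bar D)$. By (A3) and elliptic regularity, $(L^2+b^*)\psi=f_0$ has a solution, smooth on $\bar\Omega\setminus D$, with $\psi=\partial_r\psi=0$ on $\Sigma$ and $\psi=L\psi=0$ on $\Gamma$. Cut $\psi$ off between $r=s$ and $r=2s$, and use it as a test function. Since $\psi=O(r^2)$, we get $\int zf_0=O(s\cdot s^{4/3}s^{-2})\to0$ as $s\to0$. Hence $z=\zeta=0$.

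(ii) Let $S$ be the thin set and $\|f\|_*=1$. Solve $(-\Delta+\varepsilon^{-1})e'=f$ in $H_0^1(\Omega)^2$. Every ball satisfies $|S\cap B_R|\le C\sigma\ell R^{n-1}$. Comparison with the fundamental solution therefore gives $|z'|+\varepsilon|\zeta'|\le C\sigma\ell^3e^{-|t|/2}$. Thus $\|e'\|+\|\mathcal Le'-f\|_*\le C\sigma$, and we apply (i) to $e-e'$.

(iii) We may assume $\delta>0$. Suppose that the claim fails at points $x_j$ as $\delta_1\to0$. Rescale $z^1/(\delta\ell^3)$ and $\zeta^1/(\delta\ell)$ at $x_j$ with length $\ell$. By (ii), these functions obey the growth bound of Lemma 3.1(i).

The rescaled sources $g(\chi-\chi_0)/\delta$ have mass at most $CR^{n-1}$ on balls of radius $R$. Their local Newtonian potentials are thus uniformly Hölder continuous, and a subsequence of the solutions converges locally uniformly. On each normal line, $|\int(\chi-\chi_0)\,dt|\le\delta$. So the sources converge weakly, along a subsequence, to $\varphi\mathcal H_0$ with $|\varphi|\le\lim g(x_j)$. The limit contradicts Lemma 3.1(i). $\square$

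To pass to finite elements we approximate a discrete solution by a function with bounded Laplacian, with an error that depends only on local quantities. Let $N(x)$ be the ball $B(x,\rho(x)/2)$ if $r(x)\le r_0/2$, and the set $\{r>r_0/8\}$ otherwise. For small $\delta_1$, the weight $\rho$ is comparable to $\rho(x)$ on $N(x)$.

LEMMA 3.2. *Let $h>0$, $\eta\ell\le\delta_1$ and $v_h=G_hf$ with $f$ bounded. There is $v\in H_0^1(\Omega)$ such that, at almost every $x$,*

$$|v-v_h|+\rho^2|\Delta v+f|\le C\nu\varepsilon\big(\rho^{-2}\operatorname{osc}_{N(x)}v_h+\|f\|_{L^\infty(N(x))}\big).$$

*Proof.* Cover $\Omega$ by the outer patch $\{r>r_0/2\}$ and by Whitney balls of bounded overlap, with radii a small multiple of $\rho$. Each patch $U$ has a scale $R\simeq\rho$ and an enlargement $U'$ contained in $N(x)$ for all $x\in U$. Put $M=R^{-2}\operatorname{osc}_{U'}v_h+\|f\|_{L^\infty(U')}$. Let $c_U$ be a value of $v_h$ on $U$, with $c_U=0$ for the outer patch.

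Choose a cutoff $\phi$ at scale $R$ that equals one within distance $cR$ of $U$ and is supported well inside $U'$. Let $v_h'\in Y_h$ be the nodal interpolant of $\phi(v_h-c_U)$. For the nodal basis function $\psi_i$ at $x_i$, consider the defect

$$(\nabla v_h',\nabla\psi_i)-(\phi f,\psi_i).$$

It vanishes if $\phi$ is constant on $\operatorname{supp}\psi_i$. Otherwise, by (2.4), the nodal values of $(\phi-\phi(x_i))(v_h-c_U)$ on this support differ from those of an affine function by $O(h^2M)$. Affine functions are discretely harmonic, so the defect is $O(h^nM)$.

Using a local dual basis, write the defects as $(f',\psi_i)$ with $|f'|\le CM$ and $f'=0$ on $U$. By (2.3), the function $v_U=c_U+G(\phi f+f')$ satisfies $-\Delta v_U=f$ and $|v_U-v_h|\le C\nu\varepsilon M$ on $U$.

Finally put $v=\sum\omega_Uv_U$, with a partition of unity at scale $\rho$ supported well inside the patches. The terms of $\Delta v+f$ involve only differences of two functions $v_U$. These are harmonic on the overlaps, and the interior gradient estimate completes the proof. $\square$

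Apply the lemma to both components of a Galerkin solution $e_h=G_h(f-\mathcal Be_h)$. We obtain $\tilde e$ with

$$\|\tilde e-e_h\|+\|\mathcal L\tilde e-f\|_*\le C\nu(\|e_h\|+\|f\|_*).$$

By (2.2) and Proposition 3.1(i), the discrete system is therefore uniquely solvable for small $\delta_1$, and its solution operator satisfies

$$\|\mathcal L_h^{-1}f-\mathcal L^{-1}f\|\le C\nu\|f\|_*.\tag{3.5}$$

## 4. Parameter-independence principle.

Our main result is the following.

THEOREM 4.1. *Let Assumption 2.1 hold. There is $C$, and for every $\gamma\in(0,1]$ there is $\delta_0>0$, with the following property. Let $(\varepsilon,h)$ be admissible, and let a triple of type $(\eta,\delta)$ be given with*

$$\delta+E\le\delta_0,\qquad E:=\eta^4(\ell^{1/3}+\nu).$$

*Then Algorithm 3.1 is well defined. It returns a triple of type $(\Phi(\eta),\delta^+)$, where*

$$\delta^+=(1+\gamma)\Phi'(\eta)\,\delta+C(\delta^2+E).\tag{4.1}$$

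*Furthermore,*

$$\|y-y^*\|_\infty\le C\eta\ell^{5/3},\quad\|q-u^*\|_\infty\le C\eta\ell,\quad\|u-u^*\|_{L^2}\le C(\eta\ell)^{3/2}.\tag{4.2}$$

We prepare the proof by two propositions, both under the hypotheses of the theorem with $\delta_0$ small. In particular, $\eta\le\ell^{-1/12}$.

Define the $C^1$ profiles

$$\begin{aligned}Y&=-2(\eta-1)e^t,&Q&=(\eta-(\eta-1)t)e^t&&(t\le0),\\ Y&=-2(\eta-1)(1+t)-\tfrac12\eta t^2-\tfrac16t^3,&Q&=\eta+t&&(t\ge0).\end{aligned}$$

With $W=Y+Q$ they satisfy $Y''+Q=\chi_0W=Q''$. Put $\tau=(\eta-2)/(\eta-1)\in[0,1)$, so that $\Phi(\eta)=\eta-\tau$ and $\Phi'(\eta)=\tau(2-\tau)$. Then

$$\begin{aligned}-W&=(\eta-1)(t+\tau)e^t&&(t\le0),\\ -W&\ge(\eta-1)(t+\tau)+\tfrac12\eta t^2+\tfrac16t^3&&(t\ge0).\end{aligned}\tag{4.3}$$

Let $\tilde Y=Y+\frac16(t+\eta)_+^3$ and $\tilde Q=Q-(t+\eta)_+$. For $t\ge0$, $\tilde Y$ is affine and $\tilde Q=0$. Hence

$$|\tilde Y|\le C\eta^3(1+t_+),\qquad|\tilde Y'|\le C\eta^2,\qquad|\tilde Q|+|\tilde Q'|\le C\eta\chi_0.$$

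Let $\beta=y_b-\varepsilon d_b+O(\varepsilon^2)$ be the solution of $\beta+\varepsilon d(\beta)=y_b$. Fix $\omega\in C_c^\infty(\Omega)$ with $\omega=1$ near $\bar D$, and define $\hat X=(\hat y,\hat q)$ by

$$\hat y=y^*+(\beta-y_b)\omega+g\ell^3\tilde Y(t),\qquad\hat q=u^*+g\ell\tilde Q(t).$$

With $\hat w=\hat y+\varepsilon\hat q-y_b$, the expansions (2.1) give

$$\begin{gathered}\hat y-\beta=g\ell^3Y+O(r_+^4),\qquad\hat q-d_b=g\ell Q+O(r_+^2),\\ \hat w=g\ell^3W+O(\rho^4+\eta^4\ell^4).\end{gathered}\tag{4.4}$$

PROPOSITION 4.1. *With $e^1$ from Proposition 3.1(iii), the solution of (3.2) satisfies*

$$X=\hat X+(\eta-2)e^1+e^0,\qquad\|e^1\|\le C\delta,\quad\|e^0\|\le C(E+\eta\delta^2).\tag{4.5}$$

*If $X^c$ is the solution for the same triple and $h=0$, then $\|X-X^c\|\le C\eta\nu$.*

*Proof.* Insert $\hat X$ into (3.2), and subtract the state equation for $y^*$ and the equation in (A2). For a profile $F$,

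$$\Delta(gF(t))=g\ell^{-2}F''+O(\ell^{-1}|F'|+|F|).$$

The kink of $\tilde Q$ at $t=-\eta$ cancels $g\mathcal H_\Sigma$. We have $\hat y-y^*=O(\eta^3\ell^2)$. The errors from linearizing $d$ and $d'$ are bounded by $C|\bar y-y^*|(|\bar y-y^*|+|\bar q-u^*|)\le C\ell^2$. By (4.4) and the equations for the profiles, the residual is therefore

$$g(\chi-\chi_0)W\,(\ell,\ell^{-1})+(R_1,R_2),\qquad|R_1|\le C\eta^4\ell^2,\quad|R_2|\le C\eta^4(\ell^2+\chi_{\{t<1\}}).\tag{4.6}$$

Here $\|(R_1,R_2)\|_*\le C\eta^4\ell^{1/3}$. The first term is supported in the $2\delta$-thin set $\{|t|\le\delta\}$, on which $W=-(\eta-2)+O(\eta\delta)$. Proposition 3.1(i),(ii) now yields (4.5) for $X^c$.

Let $h>0$ and $K=\eta+\|X-\hat X\|$. Write (3.2) as $X=G_h(F_1,F_2)$. From (4.4),

$$|y-\beta|+\rho^2|q-d_b|+\rho^2|F_1|+\rho^4|F_2|\le CK\rho^3.$$

Since $\varepsilon\rho\le\ell^{5/3}\rho^{4/3}$, Lemma 3.2 provides $\tilde X$ with $\|\tilde X-X\|\le C\nu K$ whose residual in the continuous system is at most $C\nu K$ in $\|\cdot\|_*$. Hence $\|X-X^c\|\le C\nu K$. As $K\le C\eta+\|X-X^c\|$, both assertions follow. $\square$

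Deep inside $D$ the function $w$ is only of order $\ell^4$, so (4.5) does not determine its sign. There we use that the Newton system factors into two equations for the operator $P=1-\varepsilon\Delta$, which obeys the maximum principle.

PROPOSITION 4.2. *On $U=\{t<-2\}$ we have $w\ge c\ell^4$ and $|y-\beta|\le C\ell^3(\eta e^{t/2}+\ell)$.*

*Proof.* Put $U'=\{t<-1\}$, $Z=(\beta-y)/\ell^3$ and $V=w/\ell^3$. By (4.4) and (4.5), $|Z|+|V|\le C\eta$ on $U'$, and $Z,V\ge c\eta$ on $\partial U$. Since $\chi=1$ on $U'$, the system (3.2) takes there the form

$$PZ=f_0,\qquad PV=Z-f_0+\ell\tilde\lambda,$$

where

$$f_0=\ell^{-1}(\bar d(y)-d(\beta)),\qquad\tilde\lambda=\alpha^{-1}(y_d-y)-d'(\bar y)q-d''(\bar y)\bar q(y-\bar y).$$

We have $|f_0|\le C\ell^{-1}(|y-\beta|+|y-\bar y|^2)\le C\ell^{5/3}$. Since $\tilde\lambda$ is uniformly close to $\lambda$ on $U'$, also $c\le\tilde\lambda\le C$.

Let $\phi_\pm=\exp((1\mp\Lambda^{-1})t)$ and $\psi=\eta\phi_++\ell$. For small $\ell$ we have on $U$

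$$\Lambda^{-1}\psi\le P\psi\le2\psi,\qquad P(\eta\phi_-)\le\Lambda^{-2}\psi,\qquad\eta\phi_-+\ell\ge c\psi.\tag{4.7}$$

The first statement follows by differentiation. For the second, $P\phi_-\le0$ where $r\ge-r_0$, and $\phi_-\le e^{-r_0/\ell}$ elsewhere. For the third, $\phi_-\ge e^{-6}\phi_+$ if $t\ge-3\Lambda$, and $\eta\phi_+\le\ell$ otherwise.

Let $H$ be $Z$ or $V$, and let $f$ be the right-hand side of its equation. Suppose that $|f|\le K\psi/\Lambda$ on $U'$ with $K\ge1$, and put $M=\sup_{U'}|H|/\psi$. Lemma 3.2 and (2.2) provide a function $\tilde H$, equal to $H$ if $h=0$, with

$$|\tilde H-H|+|P\tilde H-f|\le C\Lambda^{-2}(M+K)\psi\quad\text{on }U.$$

The maximum principle with barrier $\psi$ gives $M\le CK+CM/\Lambda$. Therefore

$$|H|\le CK\psi,\qquad|\tilde H-H|+|P\tilde H-f|\le CK\Lambda^{-2}\psi.\tag{4.8}$$

For $H=Z$ we take $K=1$, which proves the bound for $y-\beta$. Moreover $P\tilde Z\ge-C\Lambda^{-2}\psi$, and comparison yields $Z\ge c\eta\phi_--C\psi/\Lambda$. By (4.7), the right-hand side for $V$ thus lies between $c\psi$ and $C\psi$ on $U$.

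For $H=V$ we take $K=C\Lambda$. Then $P\tilde V\ge c\psi$ in $U$ and $\tilde V\ge c\psi$ on $\partial U$. Hence $\tilde V\ge c\psi/2$, and $V\ge(c/2-C/\Lambda)\psi\ge c\ell/4$. $\square$

*Proof of Theorem 4.1.* The first two bounds in (4.2) follow from (4.5) and the definition of $\hat X$. Since $\eta\le\ell^{-1/12}$, they imply the conditions on $y$ and $q$ in Definition 3.1.

On $\{t\ge-2\}$ we have $|u-u^*|\le C\eta\ell^{5/3}\rho^{-2/3}$. On $\{t<-2\}$ we have $u=d(\beta)+(\beta-y)/\varepsilon$, so that $|u-u^*|\le C(\eta\ell e^{t/2}+\ell^2+r_+)$. Integration gives the third bound.

It remains to locate $\{w>0\}$. It contains $\{t<-2\}$ by Proposition 4.2. For $t\ge1$ and $\rho$ below a small fixed constant $\rho_0$, (4.3)–(4.5) give

$$w\le-c\rho^2(\eta\ell+\rho)+C\rho^4+C(\delta+E)\eta\ell\rho^2<0.$$

For $\rho\ge\rho_0$ we have $w=y^*-y_b+O(\eta\ell^{5/3})<0$.

Finally, consider a point with $-2\le t\le1$ and $(t+\tau)w\ge0$. By (4.3)–(4.5),

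$$|t+\tau|\,e^{\min(t,0)}\le\tau\,\frac{|z^1+\varepsilon\zeta^1|}{g\ell^3}+C(\delta^2+E).$$

This first gives $|t+\tau|\le C\delta_0$. So Proposition 3.1(iii) applies at the point, with $\gamma/2$ in place of $\gamma$, and

$$|t+\tau|\le(1+\gamma/2)(1+C\delta_0)\,\tau(2-\tau)\,\delta+C(\delta^2+E)\le\delta^+.$$

Thus $w>0$ for $t<-\tau-\delta^+$ and $w<0$ for $t>-\tau+\delta^+$. $\square$

The fixed point of $\Phi$ is $\eta=2$, and $\Phi'(2)=0$. This leads to a counterpart of [9, Theorem 4.1] that is uniform in $\varepsilon$. The norm below is taken with $\eta=2$.

THEOREM 4.2. *Let Assumption 2.1 hold. There are $\bar\varepsilon,\bar\delta,C>0$ such that, for admissible $(\varepsilon,h)$ with $\varepsilon\le\bar\varepsilon$, system (3.1) has a solution $X_{\varepsilon,h}$ whose triple is of type $(2,C(\ell^{1/3}+\nu))$. From every triple of type $(2,\bar\delta)$, the Newton iterates $X^1,X^2,\dots$ converge to it, and*

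$$\|X^{k+1}-X_{\varepsilon,h}\|\le C\big(\|X^k-X_{\varepsilon,h}\|+\nu\big)\|X^k-X_{\varepsilon,h}\|.$$

*Proof.* For small $\bar\delta$ and then small $\bar\varepsilon$, the type $(2,\bar\delta)$ is preserved by (4.1). Let $X$ be the output of a step from such a triple. Then $\|X-\hat X\|\le C(\bar\delta^2+E)$.

By (4.6), $\|\Delta(X^c-\hat X)\|_*\le C(\bar\delta+E)$. The interior gradient estimate gives

$$\partial_rw^c=g\ell^2\big(W'+O(\bar\delta+E)\big)\le-c\ell^2\quad\text{for }|t|\le\tfrac12 .$$

Since $|w-w^c|\le C\nu\ell^3$ there, the set $\{|t|\le\frac12,\ |w|\le\sigma\ell^3\}$ is $C(\sigma+\nu)$-thin for every $\sigma>0$.

Let $X,X'$ be two such outputs and $\sigma=\|X'-X\|$. Let $\mathcal R(X,X')$ be the error at $X'$ of the linearization of (3.1) at $X$. It consists of a smooth part, at most $C\sigma^2$ in $\|\cdot\|_*$, and the term

$$(\chi_{\{w'>0\}}-\chi_{\{w>0\}})\,w'\,(\varepsilon^{-1},\varepsilon^{-2}).$$

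Where this term is nonzero, $|t|\le\bar\delta$ and $|w'|\le|w'-w|\le C\sigma\ell^3$. Proposition 3.1(ii) and (3.5) imply

$$\|\mathcal L_h^{-1}\mathcal R(X,X')\|\le C(\sigma+\nu)\sigma\le\sigma/2\tag{4.9}$$

for the operator $\mathcal L_h$ of any triple of type $(2,\bar\delta)$.

Since $X^{k+2}-X^{k+1}=-\mathcal L_h^{-1}\mathcal R(X^k,X^{k+1})$, the iterates converge to a solution $X_{\varepsilon,h}$ of (3.1). The sign estimates for $w$ hold with margins independent of $k$. So the triple of the limit has type $(2,\bar\delta)$, and it reproduces itself. Iterating (4.1) gives its stated type. Finally, $X^{k+1}-X_{\varepsilon,h}=\mathcal L_h^{-1}\mathcal R(X^k,X_{\varepsilon,h})$ for every start. Hence (4.9) proves the estimate and shows that the limit does not depend on the start. $\square$

## 5. Passage to the limit $\varepsilon\to0$.

Assumption 2.1 remains in force. When $\varepsilon$ or $h$ changes, we keep the current triple. By (4.2), an output of Theorem 4.1 of type $(\eta,\delta)$ for $\varepsilon$ is

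$$\text{of type }(\kappa\eta,\kappa\delta)\text{ for }\varepsilon/\kappa^2,\qquad1\le\kappa\le\ell^{-1/8}.\tag{5.1}$$

**5.1. Large reductions and cold starts.** For large $\eta$, the law (1.1) moves the boundary of the active set by only about $\sqrt\varepsilon$ per step. This determines the cost of an abrupt reduction.

COROLLARY 5.1. *Fix $\kappa\ge2$, and start the iteration for an admissible pair $(\varepsilon/\kappa^2,h)$ from $X_{\varepsilon,h}$. For small $\varepsilon$ it converges. For each $k$, the $k$th triple has type $(\Phi^k(2\kappa),o(1))$ as $\varepsilon\to0$. The first $k$ with $\Phi^k(2\kappa)\le3$ equals $2\kappa+\log\kappa+O(1)$.*

*Proof.* In the variable $x=\eta-2$, the map $\Phi$ reads $x\mapsto x^2/(1+x)$, so $\Phi^k(2\kappa)\to2$. The first two claims follow from (5.1) and Theorems 4.1 and 4.2. For $x\ge1$, one step lowers $x$ by at least $1/2$ and lowers $x+\log x$ by $1+O(x^{-2})$. Summation gives the count. $\square$

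For the Poisson equation, a similar speed limit holds for arbitrary active sets.

PROPOSITION 5.1. *Let $d=0$ and $h=0$. There is $s_0>0$ such that, for small $\varepsilon$ and $0<s\le s_0$, the inclusion $\{r<s\}\subset\mathcal A$ implies $\{r<s-13\ell\Lambda\}\subset\{w>0\}$.*

*Proof.* System (3.2) characterizes the unique minimizer of $J$ subject to the state equation and $\varepsilon u+y=y_b$ on $\mathcal A$. Comparison with the pair satisfying $\varepsilon u+y\equiv y_b$ gives $\|u\|_{L^2}\le C/\varepsilon$. Since $Pq=u-\varepsilon(y-y_d)/\alpha$, $H^2$-regularity yields $|y|+\varepsilon|q|\le C/\varepsilon$.

On $\{r<s\}$ we have $\lambda\ge c$, and $z=y_b-y$ satisfies

$$Pz=0,\qquad Pw=(1+\varepsilon^2/\alpha)z+\varepsilon^2\lambda.$$

The function $\phi=e^{(r-s)/(2\ell)}$ obeys $P\phi\ge\phi/2$. The maximum principle gives first $|z|\le C\phi/\varepsilon$ and then $w\ge c\varepsilon^2-C\phi/\varepsilon$. This is positive where $\phi\le\ell^{13/2}$. $\square$

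Consequently, if the initial active set contains a fixed neighborhood of $\bar D$, then $y^*$ is not approached to arbitrary accuracy by bounded controls in fewer than $c/(\sqrt\varepsilon\,|\log\varepsilon|)$ steps. We do not prove a matching upper bound for such starts.

**5.2. Continuation.** We now fix the number of steps per parameter.

ALGORITHM 5.1 (Continuation). *Choose $m\ge1$ and admissible pairs $(\varepsilon_j,h_j)$. Start from $X_{\varepsilon_0,h_0}$. For $j=0,1,\dots$, perform $m$ steps of Algorithm 3.1 with $(\varepsilon_j,h_j)$, and denote the last control by $u_j$.*

Define

$$\theta_m=\inf_{\eta\ge2}\big(\Phi^m(\eta)/\eta\big)^2.$$

The maximum of $\eta/\Phi(\eta)$ is $(1+\sqrt2)/2$, attained at $\eta=2+\sqrt2$. Hence $\theta_1=12-8\sqrt2\approx0.686$, and $\theta_m\ge\theta_1^m$.

THEOREM 5.1. *Let Assumption 2.1 hold and $\theta\in(0,1)$. Let $\varepsilon_0$ be sufficiently small, depending on $\theta$ and $m$.*

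(i) *If $\theta>\theta_m$ and $\theta\le\varepsilon_{j+1}/\varepsilon_j\le1$ for all $j$, then Algorithm 5.1 is well defined, and*
$$\|u_j-u^*\|_{L^2}\le C\varepsilon_j^{3/4}\quad\text{for all }j.$$

(ii) *If $\theta<\theta_m$, $\varepsilon_j=\theta^j\varepsilon_0$, $d=0$ and $h_j=0$, then no subsequence of $(u_j)$ converges to $u^*$, even weakly in $L^2(\Omega)$.*

*Proof.* Put $\kappa=\theta^{-1/2}$ and $T=\kappa\Phi^m$. The map $T$ is increasing and convex on $[2,\infty)$, and $T(2)>2$.

(i) By assumption, $T(\eta)<\eta$ for some $\eta$. By convexity, $T'<1$ at the smallest fixed point of $T$. Choose $\bar\eta$ slightly larger than this point, so that $T(\bar\eta)<\bar\eta$ and $T'(\bar\eta)<1$. Then choose $\gamma$ with $\vartheta:=(1+\gamma)^mT'(\bar\eta)<1$.

Suppose that a stage begins with type $(\eta,\delta)$, where $\eta\le\bar\eta$ and $\delta$ is small. By (4.1), (5.1) and the chain rule, the next stage begins with type $(\eta',\delta')$, where

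$$2\le\eta'\le\bar\eta,\qquad\delta'\le\vartheta\delta+C\big(\delta^2+\ell_0^{1/3}+|\log\ell_0|^{-2}\big).$$

For a small fixed $\delta$ and then small $\varepsilon_0$, we have $\delta'\le\delta$. The initial triple has type $(2,\delta)$ by Theorem 4.2. So Theorem 4.1 applies to every step, and (4.2) gives the estimate.

(ii) Put $\eta_0=2$ and $\eta_{j+1}=T(\eta_j)$. Then

$$(\theta_m/\theta)^{1/2}\eta_j\le\eta_{j+1}\le\kappa\eta_j.$$

With $\Lambda_0=|\log\ell_0|$, the first index $i$ with $\eta_i\ge\Lambda_0^2$ is thus $O(\log\Lambda_0)$. For $j\le i$, stage $j$ begins with type $(\eta_j,\delta_j)$. Here the initial width is $O(\ell_0^{1/3})$, and

$$\delta_{j+1}\le C(\delta_j+\Lambda_0^8\ell_0^{1/3}).$$

All widths are therefore at most $\Lambda_0^C\ell_0^{1/3}$. This justifies the use of Theorem 4.1 by induction.

At the beginning of stage $i$, the active set contains $\{r<s\}$ with $s=\Lambda_0^2\ell_i/2$. By Proposition 5.1, all later steps together reduce $s$ by at most

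$$13m\sum_{j\ge i}\ell_j|\log\ell_j|\le C\Lambda_0\ell_i<s/2.$$

Hence $\varepsilon_ju_j+y_j=y_b$ on $\{r<s/2\}$ for all $j\ge i$. Weak convergence of a subsequence to $u^*$ would give $y^*=y_b$ on this set, contrary to (A1). $\square$

The borderline case $\theta=\theta_m$ is left open.

**5.3. Nested iteration.** Starting from $\eta=5$, the iterates of $\Phi$ are bounded above by $4.25$, $3.56$, $2.96$ and $2.48$. Thus $\theta_4<1/4$, whereas $\theta_3\ge\theta_1^3>1/4$. In the sense of Theorem 5.1, four is therefore the smallest number of steps that permits halving $\sqrt\varepsilon$ at each stage.

COROLLARY 5.2. *Let Assumption 2.1 hold. Let $h_j=2^{-j}h_0$ with $h_0$ sufficiently small, and $\varepsilon_j=h_j^2|\log h_j|^4$. Then Algorithm 5.1 with four Newton steps per level satisfies*

$$\|u_j-u^*\|_{L^2}\le Ch_j^{3/2}|\log h_j|^3\quad\text{for all }j.$$

*Proof.* The pairs are admissible and $1/4\le\varepsilon_{j+1}/\varepsilon_j\le1$. Apply Theorem 5.1(i). $\square$

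**5.4. Extrapolation.** In [9, 11] the solution is extrapolated with respect to $\varepsilon$. Theorem 4.2 suggests extrapolating the active set with respect to $\sqrt\varepsilon$, since its offset $2\sqrt\varepsilon$ is known in advance. This removes the threshold of Theorem 5.1.

COROLLARY 5.3. *Let Assumption 2.1 hold, $m=1$, $h_j=0$ and $\varepsilon_{j+1}=\varepsilon_j^{9/8}$, with $\varepsilon_0$ sufficiently small. After stage $j$ of Algorithm 5.1, replace $\mathcal A$ by*

$$\{x:\ \bar B(x,2\ell_j-2\ell_{j+1})\subset\mathcal A\}.$$

*Then $\|u_j-u^*\|_{L^2}\le C\varepsilon_j^{3/4}$. In particular, the controls converge with R-order at least $9/8$.*

*Proof.* Suppose that stage $j$ begins with type $(2,\ell_j^{1/6})$, as it does for $j=0$. By (4.1) it ends with type $(2,C\ell_j^{1/3})$. The modified set lies between $\{r<2\ell_{j+1}-C\ell_j^{4/3}\}$ and $\{r\le2\ell_{j+1}+C\ell_j^{4/3}\}$. Moreover,

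$$C\ell_j^{4/3}/\ell_{j+1}=C\ell_j^{5/24}\le\ell_j^{3/16}=\ell_{j+1}^{1/6}.$$

The conditions on $y$ and $q$ hold as in (5.1). So stage $j+1$ begins with type $(2,\ell_{j+1}^{1/6})$, and (4.2) completes the proof. $\square$
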